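# A SHORT PROOF OF TRUST CALIBRATION IN HUMAN–AI COLLABORATIVE BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust-aware Bayesian optimization (BO) weights expert advice by an input-dependent trust score obtained from localized conformal calibration. Two guarantees have been stated for it: a calibration theorem, which limits how often a wrong expert ranking receives high trust, and a regret bound. We prove the calibration theorem at full strength by telescoping one nonnegative potential up to the last miscovered round. The proof quotes no other result, needs fewer assumptions, and gives a smaller constant. The regret bound cannot be proved as stated: with the logarithmic exploration parameter used to derive it, the algorithm can suffer linear regret on a fixed problem. We prove a corrected bound, which recovers the stated rate on finite search spaces.

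## 1 INTRODUCTION

Expert advice can speed up BO, but an expert may be right in one region and wrong in another. Anonymous (2027), called the *source paper* below, addresses this by calibrating a local trust score and using it to gate a rank-one term in the surrogate kernel. Its Theorem 4.1 is a calibration guarantee for that score, and its Theorem 4.2 is a regret bound.

The existing proof of calibration, however, does more work than the statement requires. It invokes a two-sided bound on the threshold over the whole search space, which depends on the radius of that space and the smoothness of the localization kernel. It then transfers the bound to the intercept, sums by parts, and appeals to nesting of the prediction sets.

In this work, we use the fact that the theorem is one-sided. The intercept only has to be kept from falling. An upper bound is needed in a single round, the last miscovered one, where miscoverage itself supplies it.

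**Our contributions.** (1) We give a short, self-contained proof of the calibration theorem (Appendix A.1, which is independent of the other appendices). (2) We show by counterexample that the regret theorem is false as stated, so we do not prove it at full strength. (3) We prove a corrected regret bound.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Standard and localized online conformal prediction

Gibbs & Candès (2021) observed that an online calibration parameter stays bounded, because an empty set always miscovers and a full set never does. Angelopoulos et al. (2024) treat decreasing step sizes by combining a two-sided invariant interval with summation by parts. Zecchin & Simeone (2024) add a regularized kernel term to the threshold. Their long-run bound contains a nonvanishing additive term, which the source paper removes.

The shortest alternative proof we know bounds the kernel term, absorbs it into the score, and repeats the argument of Angelopoulos et al. Compared with that route, ours omits the upper invariant and replaces summation by parts with a one-step inequality. We retain two existing ideas: the lower barrier of Gibbs & Candès, and the elementary bound on the kernel term, which the source paper also uses. Telescoping a potential divided by the step size is familiar from online gradient descent (Zinkevich, 2003).

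### 2.2 Regret of GP-UCB

The standard analysis of GP-UCB is due to Srinivas et al. (2010). For objectives in a reproducing kernel Hilbert space (RKHS), Vakili et al. (2021) asked whether polylogarithmic confidence widths suffice. Lattimore (2023) answered negatively in continuous time. Hu & Simchi-Levi (2026) did so in discrete time with a purpose-built sampling rule, leaving open the regret of GP-UCB itself.

Wang & Zhang (2023) and Xu (2026) prove regret lower bounds caused by large exploration parameters. Our first counterexample concerns logarithmic ones. Its mechanism, accumulating adaptive bias over many small blocks, follows Hamidi & Bayati (2020) and Lattimore (2023). Our corrected bound compares a changing kernel with fixed ones, as is done for unknown hyperparameters (Wang & de Freitas, 2014).

## 3 PROBLEM FORMULATION

The goal is to maximize $f$ over $\mathcal X\subset\mathbb R^d$. In round $t$, the algorithm queries $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

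**Human knowledge.** Expert feedback enters through an estimated utility $u_t:\mathcal X\to\mathbb R$ and the feature $h_t=1/(1+e^{-u_t})$.

**Notation.** We write $k\preceq k'$ if $k'-k$ is positive semidefinite. The maximum information gain of the objective kernel $k_0$ is $\gamma_T=\sup\frac12\log\det(I+\sigma_\epsilon^{-2}K)$, where $K$ ranges over its Gram matrices on $T$ points.

## 4 METHODOLOGY

We first recall the construction of the source paper and then state our results.

### 4.1 Input-dependent trust estimation

**Ranks and scores.** The expert rank, the observed rank and the disagreement score are

$$\hat r_t(x)=\#\{j<t:u_t(x)>u_t(x_j)\},\qquad r_t=\#\{j<t:y_t>y_j\},\qquad s_t(x,r)=\frac{|r-\hat r_t(x)|}{\max\{1,t-1\}}\in[0,1].$$

**Calibration.** Each level $\alpha$ has a threshold $q_t^\alpha=c_t^\alpha+\zeta_t^\alpha(\cdot)$ and a prediction set

$$\Gamma_t^\alpha(x)=\{r\in\{0,\dots,t-1\}:s_t(x,r)\le q_t^\alpha(x)\}.$$

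Let $L_t^\alpha=\mathbf 1\{r_t\notin\Gamma_t^\alpha(x_t)\}$. Round $t$ is a *miss* if $L_t^\alpha=1$, and a *hit* otherwise. With localization kernel $k_\zeta$, the updates are

$$c_{t+1}^\alpha=c_t^\alpha+\eta_t(L_t^\alpha-\alpha),\qquad \zeta_{t+1}^\alpha=(1-\lambda\eta_t)\zeta_t^\alpha+\eta_t(L_t^\alpha-\alpha)k_\zeta(x_t,\cdot).\tag{1}$$

**Trust.** Let the set of levels $\mathcal A$ be either $(0,1)$ or a finite grid in it. With $\inf\emptyset=1$, define

$$\omega_t(x)=1-\inf\big\{\alpha\in\mathcal A:\ \Gamma_t^{\alpha'}(x)=\{\hat r_t(x)\}\text{ for all }\alpha'\in\mathcal A\text{ with }\alpha'\ge\alpha\big\}.\tag{2}$$

For $\mathcal A=(0,1)$ this is Eqs. (10)–(11) of the source paper, since writing $\alpha'>\alpha$ gives the same infimum. On a grid the weak inequality is necessary. Otherwise $\mathcal A=\{1/2\}$ would give trust $1/2$ to an expert who is always wrong.

### 4.2 Trust-aware optimization

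Let $\phi_t=\omega_th_t$ and $k_t(x,x')=k_0(x,x')+\phi_t(x)\phi_t(x')$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of a centered Gaussian process with kernel $k_t$, given the first $t-1$ observations. The algorithm queries a maximizer of the *index* $\mu_t+\sqrt{\beta_t}\,\sigma_t$.

### 4.3 Theoretical analysis

**Assumption 1** (Bounded kernel and initialization). *We have $|k_\zeta|\le\kappa$, and at every level $c_1^\alpha\ge0$ and $|\zeta_1^\alpha|\le\kappa/\lambda$.*

The source paper does not specify the initialization, but its proof uses both conditions. They hold for the zero initialization of Zecchin & Simeone (2024).

**Theorem 4.1.** *Let Assumption 1 hold, let $\lambda>0$, and let $1/\lambda\ge\eta_1\ge\eta_2\ge\dots>0$. For every sequence of queries, observations and utilities, every $\tau\in(0,1)$ and every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbf 1\{\omega_t(x_t)\ge\tau,\ r_t\ne\hat r_t(x_t)\}\le1-\tau+\frac{1+2\kappa/\lambda+2\eta_1}{T\eta_T}.$$

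*For $\eta_t=\eta_1t^{-1/2}$, the last term is $C_0/\sqrt T$ with $C_0=\dfrac1{\eta_1}+\dfrac{2\kappa}{\eta_1\lambda}+2$.*

The proof is in Appendix A.1. The source paper further assumes that $\|x\|\le D$ and that $k_\zeta$ is stationary, nonnegative, $\rho$-Lipschitz and vanishing at infinity. Its constant is

$$C=C_0+\frac{4\sqrt{\rho\kappa D}}{\eta_1\lambda}+4\kappa\ \ge\ C_0,$$

so Theorem 4.1 contains its calibration theorem.

**Remark.** The source proof asserts that $\Gamma_t^\alpha$ always contains $\hat r_t$ and shrinks as $\alpha$ grows. We use neither assertion, and both can fail. Take $k_\zeta=0$ and zero initialization. Round 1 is a hit, so $\Gamma_2^\alpha$ is empty, and $c_3^\alpha=\eta_1((1-\alpha)/\sqrt2-\alpha)$ changes sign at $\alpha=\sqrt2-1$. If the expert is right in round 3, then $\Gamma_4^\alpha$ is empty just below this level and nonempty just above it.

**Regret.** The second theorem of the source paper states that if $\|f\|_{k_0}\le B_f$, then with probability at least $1-\delta$,

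$$R_T=O\Big(\sqrt{T\gamma_T\log(T/\delta)}\Big)+O\Big(\sqrt{T\log(1+T/\sigma_\epsilon^2)\log(T/\delta)}\Big).\tag{3}$$

The exploration parameter is specified in its proof, as $\beta_T=O(\log(T/\delta))$. Both counterexamples below satisfy the assumptions of the source paper, with $B_f=\sigma_\epsilon=1$ and $\eta_t=\eta_1t^{-1/2}$.

**Theorem 4.2.** *Let $(\beta_t)$ be deterministic, bounded away from zero, and of at most polylogarithmic growth. Let $\delta'\in(0,1)$. There are $\Delta>0$ and an instance with compact $\mathcal X\subset\mathbb R$, continuous $k_0\le2$ and $\gamma_T=O(T^{119/120})$ such that, with probability at least $1-\delta'$,*

$$R_T=\Delta T\quad\text{for every }T.$$

The proof is in Appendix A.2. On this instance the right side of (3) is $o(T)$, so (3) is false. The kernel is chosen after the schedule but does not depend on $T$. We make no claim about particular kernels such as the Matérn family.

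A larger $\beta_t$ does not repair the source argument, because its information-gain step also fails when the kernel changes between rounds.

**Proposition 4.3.** *For every $T\ge2$ there is an instance, with domain and calibration parameters depending on $T$, on which $\gamma_T\le\frac12\log(1+T)$ and yet $\sum_{t\le T}\sigma_t^2(x_t)=T/16$ and $R_T=T/8$, for every positive schedule $(\beta_t)$.*

The proof is in Appendix A.3. A valid bound follows if one fixed kernel dominates every $k_t$.

**Theorem 4.4.** *Let $\|f\|_{k_0}\le B_f$. Suppose $k_t\preceq\bar k$ for all $t$, where $\bar k$ is a deterministic kernel with separable RKHS, diagonal at most $M$, and maximum information gain $\bar\gamma_T$. Set $\sqrt{\beta_t}=B_f+\sqrt{2\bar\gamma_t+2\log(1/\delta)}$. With probability at least $1-\delta$, for all $T$,*

$$R_T\le\sqrt{\frac{8M\,T\beta_T\bar\gamma_T}{\log(1+M/\sigma_\epsilon^2)}}.$$

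The proof is in Appendix A.4. If $\mathcal X$ is finite, then $|\phi_t|\le1$ allows $\bar k=k_0+|\mathcal X|\,\mathbf 1\{x=x'\}$, for which $2\bar\gamma_T\le|\mathcal X|\log(1+MT/\sigma_\epsilon^2)$. Then $\beta_T=O(\log(T/\delta))$, and (3) holds for every expert, with constants depending on $|\mathcal X|$.

## 5 CONCLUSION

We derived the calibration guarantee of trust-aware BO from a lower barrier and one telescoping sum, with no geometric assumptions. We also showed that the accompanying regret bound fails in general, and that its rate holds on finite search spaces.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A PROOFS

### A.1 Proof of Theorem 4.1

Fix a level $\alpha$ and drop it from the notation. Put $z=\kappa/\lambda$ and $p_t=c_t+z+\eta_1$. By (1), $\zeta_{t+1}$ is a convex combination of $\zeta_t$ and $(L_t-\alpha)k_\zeta(x_t,\cdot)/\lambda$. Hence $|\zeta_t|\le z$ for all $t$. Since scores lie in $[0,1]$,

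$$\text{a hit implies }c_t\ge-z,\qquad\text{a miss implies }c_t<1+z.$$

The potential $p_t$ is nonnegative: it starts so, a miss raises it, and a hit lowers it by at most $\eta_1$ from a value of at least $\eta_1$. Therefore

$$L_t-\alpha=\frac{p_{t+1}-p_t}{\eta_t}\le\frac{p_{t+1}}{\eta_{t+1}}-\frac{p_t}{\eta_t}.$$

Let $n\le T$ be the last miss (if there is none, the final bound in (4) is trivial). Summing over $t<n$ and using $c_n<1+z$ gives

$$\sum_{t\le T}L_t=1+\sum_{t<n}L_t\le1+\alpha T+\frac{p_n}{\eta_n}\le\alpha T+\frac{1+2z+2\eta_1}{\eta_T}.\tag{4}$$

Now consider a round with $\omega_t(x_t)\ge\tau$ and $r_t\ne\hat r_t(x_t)$. If $\mathcal A=(0,1)$, then by (2) it is a miss at every level $\alpha>1-\tau$. Apply (4) and let $\alpha\downarrow1-\tau$. If $\mathcal A$ is a grid, it is a miss at the largest grid level $\alpha\le1-\tau$, and we apply (4) there. If no such level exists, there are no such rounds. ∎

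### A.2 Proof of Theorem 4.2

**The instance.** Let $\nu=1/60$, $a_i=i^{-\nu}$ and $b_i=i^{-1/3}$. Take independent centered Gaussians $Z,P_i,Q_i$ ($i\ge1$) with variances $1,a_i,b_i$. Put $G=\sum_ii^{-1/2}Q_i$, so that $\operatorname{Var}G<4$. On $\mathcal X=\{0,2\}\cup\{\pm1/i:i\ge1\}$, define

$$F(0)=0,\qquad F(\pm1/i)=\pm P_i+Q_i,\qquad F(2)=\Delta(Z+G),$$

where $\Delta\in(0,1/2]$ is chosen later. The covariance $k_0$ of $F$ is continuous and at most 2. The objective $f(x)=\mathbb E[ZF(x)]=\Delta\mathbf 1\{x=2\}$ has RKHS norm at most 1.

Split any Gram matrix on $T$ points as $K'+K''$, where $K'$ comes from $Z$ and from the $P_i,Q_i$ with $i\le m$. Then

$$\log\det(I+K'+K'')\le\log\det(I+K')+\operatorname{tr}K''\le(2m+1)\log(1+2T)+2Tm^{-\nu}.$$

Taking $m=\lceil\sqrt T\rceil$ gives $\gamma_T=O(T^{119/120})$.

**An auxiliary run.** Run GP-UCB with kernel $k_0$ on $\mathcal X\setminus\{2\}$, breaking ties by a fixed rule. Its observations $y_t$ are i.i.d. standard normal, and it does not depend on $\Delta$.

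Call $\{\pm1/i\}$ *pair $i$*. Distinct pairs remain independent under the posterior. An unqueried pair $i$ has index $\sqrt{\beta_t(a_i+b_i)}$, which strictly decreases in $i$. Thus the winning index is positive, pairs are opened in order, and $x_t$ lies in a pair $i_t\le t$. Below, hats, $\operatorname{sd}$ and $\operatorname{Cov}$ denote posterior means, standard deviations and covariances before the round in question.

**Lemma A.1.** *In the auxiliary run, almost surely, the posterior mean of $G$ after $T$ rounds is at most $-T^{1/11}$ for all large $T$.*

*Proof.* Write $A\lesssim B$ if, for some almost surely finite $W$, we have $A\le W(\log T)^WB$ for all large $T$, uniformly over rounds $t\le T$.

*Step 1: counts.* Let $S_x$ be the sum of the $n_x$ observations made so far at $x$. The successive observations at each point can be realized as an i.i.d. sequence. Gaussian tails and the Borel–Cantelli lemma then give $|S_x|\lesssim\sqrt{n_x}$.

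For a linear combination $H$ of $P_i$ and $Q_i$, the posterior mean is $\hat H=\sum_{x=\pm1/i}\operatorname{Cov}(H,F(x))S_x$. Since $\operatorname{sd}F(x)\le n_x^{-1/2}$,

$$|\hat H|\lesssim\operatorname{sd}H.\tag{5}$$

So a previously queried point has index $\lesssim n_x^{-1/2}$. The winning index is at least $\sqrt{\beta_ta_T}\gtrsim T^{-\nu/2}$. Hence by round $T$ each pair is queried $\lesssim T^\nu$ times, and the number of opened pairs is $N\gtrsim T^{1-\nu}$.

*Step 2: the update.* By the Gaussian update formula, the posterior mean of $G$ after $T$ rounds is

$$\sum_{t\le T}w_ty_t-\sum_{t\le T}w_t\mu_t(x_t),\qquad w_t=\frac{i_t^{-1/2}\operatorname{Cov}(Q_{i_t},F(x_t))}{1+\sigma_t^2(x_t)}.\tag{6}$$

Round $t$ lowers the posterior variance of $G$ by at least $w_t^2$, so $\sum_tw_t^2\le4$. The first sum is therefore an $L^2$-bounded martingale and converges almost surely.

Suppose pair $i=i_t$ has had $n$ earlier queries, whose signs sum to $d$. The posterior precision matrix of $(P_i,Q_i)$ is

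$$\begin{pmatrix}1/a_i+n&d\\ d&1/b_i+n\end{pmatrix}.$$

As $|d|\le n$, its determinant $J$ lies between $(1/a_i+n)/b_i$ and $(1+n)^2/(a_ib_i)$. Thus $\operatorname{Cov}(Q_i,F(\pm1/i))=(1/a_i+n\mp d)/J$ lies between $b_i/(1+n)^2$ and $2b_i$. With Step 1 and $\sigma_t^2\le2$, this gives

$$T^{-5/6-2\nu}\lesssim w_t\le2\,i_t^{-5/6}.\tag{7}$$

*Step 3: the mean at the query.* The standard deviations at the two points of pair $i=i_t$ differ by at most $2\operatorname{sd}Q_i\le2\sqrt{b_i}$. Comparing their indices gives

$$\mu_t(x_t)\ge|\hat P_i|+\hat Q_i-2\sqrt{\beta_tb_i}.$$

By (5), $|\hat P_i|-\mu_t(x_t)\lesssim i^{-1/6}$. By (7) and Step 1,

$$\sum_{t\le T}w_t\big(|\hat P_{i_t}|-\mu_t(x_t)\big)\lesssim T^\nu\sum_{i\le T}\frac1i\lesssim T^{1/60}.\tag{8}$$

*Step 4: second queries.* Let $\xi_i$ be the first observation on pair $i$. The $\xi_i$ are i.i.d. standard normal. While pair $i$ has exactly one observation,

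$$|\hat P_i|\ge a_i|\xi_i|/3,\qquad|\hat Q_i|\le b_i|\xi_i|,\qquad(\operatorname{sd}P_i)^2\ge a_i-a_i^2.$$

One of its points then has index at least

$$\sqrt{\beta_t}\Big(\sqrt{a_i-a_i^2}-\sqrt{b_i}\Big)-b_i|\xi_i|=(1-o(1))\sqrt{\beta_ta_i},$$

almost surely as $i\to\infty$, uniformly in $t$. The unopened pair $2i$ has the smaller index $(2^{-\nu/2}+o(1))\sqrt{\beta_ta_i}$.

So, beyond an almost surely finite $i_0$, pair $i$ is queried a second time before pair $2i$ is opened. Keeping only these second queries, (7) and the strong law of large numbers give

$$\sum_{t\le T}w_t|\hat P_{i_t}|\gtrsim T^{-5/6-3\nu}\sum_{i_0\le i\le N/2}|\xi_i|\gtrsim T^{1/6-4\nu}=T^{1/10}.$$

Together with (6) and (8), this proves the lemma. ∎

Now take $u_t=0$, $k_\zeta=0$, zero initialization, $\eta_1=2$, $\lambda=1/4$, and $\mathcal A=\{\alpha\}$ with $\alpha\le1/16$.

**Lemma A.2.** *On i.i.d. normal observations, the probability that $\omega_t\equiv0$ for all $t\ge2$ tends to 1 as $\alpha\to0$.*

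*Proof.* Here $\hat r_t=0$ and $q_t=c_t$. We have $c_2=-2\alpha<0$, so $\omega_2\equiv0$, and $c_3=\sqrt2(1-\alpha)-2\alpha\ge3/4$. It suffices to have $c_t\ge1/2$ for all $t\ge3$, since $\Gamma_t$ then contains both 0 and 1.

The sequential ranks $r_t$ of an i.i.d. continuous sequence are independent and uniform on $\{0,\dots,t-1\}$ (Rényi, 1962). So the variables $I_t=\mathbf 1\{r_t\ge\frac34(t-1)\}$ are independent, with means at least $1/4$. Also $L_t\ge I_t$ whenever $t\ge2$ and $c_t<3/4$.

Suppose $c_n<1/2$ for some $n>3$, and let $m-1$ be the last earlier round with $c_{m-1}\ge3/4$. Then $c_m\ge5/8$, so

$$\sum_{t=m}^{n-1}\eta_t(\alpha-I_t)>1/8.\tag{9}$$

We have $\mathbb Ee^{(\alpha-I_t)/(8\alpha)}\le e^{1/8}(3+e^{-2})/4<1$. By Jensen's inequality, the expectation stays at most 1 when the exponent is multiplied by $\eta_t/\eta_m\le1$. For fixed $m$, the maximal inequality for nonnegative supermartingales therefore bounds the probability that (9) holds for some $n$ by $e^{-\sqrt m/(128\alpha)}$. The sum over $m$ tends to 0 with $\alpha$. ∎

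For $\mathcal A=(0,1)$ the same conclusion holds surely, because for each $t\ge2$ we have $c_t^\alpha<0$ at all levels close enough to 1.

*Proof of Theorem 4.2.* Given the auxiliary data before round $t$, the index of the point 2 under $k_0$ is at most $\Delta(\hat G+\sqrt{5\beta_t})$. By Lemma A.1, this is negative in all but finitely many rounds. The winning auxiliary index is always positive, and neither it nor $\hat G$ depends on $\Delta$. So for small enough $\Delta$, with probability at least $1-\delta'/2$, the point 2 has a strictly smaller index in every round. Choose $\alpha$ so that the event of Lemma A.2 also has probability at least $1-\delta'/2$.

Give the trust-aware algorithm the same noise sequence and tie rule. In round 1 its kernel is $k_0$ plus a constant, so it picks the same point of largest prior variance as the auxiliary run. On the two events above, induction shows that it uses $k_0$ in every later round and again picks the same point. It never queries 2, so $R_T=\Delta T$. ∎

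### A.3 Proof of Proposition 4.3

Take $\mathcal X=\{0,1/T,\dots,1\}$, $f=\frac18\mathbf 1\{x=0\}$ and $k_0(x,x')=f(x)f(x')$. This kernel has rank one, which gives the bound on $\gamma_T$. Fix a utility with $h(0)=1/4$ and $h=1/2$ elsewhere. Set

$$\mathcal A=\{\tfrac12\},\quad\lambda=1,\quad\eta_1=\frac1{2T^2},\quad c_1=\frac1{2T},\quad\zeta_1=0,\quad k_\zeta(x,x')=\frac8{\eta_T}\max\{0,1-T|x-x'|\}.$$

Then $0<c_t<1/T$ for all $t\le T$. At an unqueried point, $\zeta_t=0$, so $\Gamma_t=\{\hat r_t\}$ and $\omega_t=1/2$. At a point queried exactly once, $|\zeta_t|\ge4(1-T\eta_1)\ge2$. There $\Gamma_t$ is empty or contains all $t\ge2$ ranks, so $\omega_t=0$.

Suppose the earlier queries are distinct and nonzero. Then $k_t$ vanishes at all of them, and the posterior equals the prior. Its mean is zero. Its variance is $0$ at queried points, $1/32$ at the origin, and $1/16$ elsewhere. The next query is therefore a new nonzero point. By induction, each of the $T$ rounds has variance $1/16$ and regret $1/8$. ∎

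### A.4 Proof of Theorem 4.4

Let $K$ and $\bar K$ be the Gram matrices of $k_t$ and $\bar k$ at $x_1,\dots,x_{t-1}$, and let $e$ be the corresponding noise vector. Put $\Psi(K)=\sigma_\epsilon^{-2}e^\top K(K+\sigma_\epsilon^2I)^{-1}e$.

We use the self-normalized inequality of Abbasi-Yadkori (2013). For a fixed kernel $\bar k$ with separable RKHS, queries determined by the past, and independent $\mathcal N(0,\sigma_\epsilon^2)$ noise, it states that with probability at least $1-\delta$, for all $t$,

$$\Psi(\bar K)\le\log\det(I+\sigma_\epsilon^{-2}\bar K)+2\log(1/\delta).$$

Since $K(K+\sigma_\epsilon^2I)^{-1}=I-\sigma_\epsilon^2(K+\sigma_\epsilon^2I)^{-1}$ is monotone in $K$, we have $\Psi(K)\le\Psi(\bar K)$. Since $k_0\preceq k_t$, we have $\|f\|_{k_t}\le B_f$.

In the RKHS of $k_t$, let $\Phi$ be evaluation at the past queries and let $V=\Phi^*\Phi+\sigma_\epsilon^2I$. Then

$$\mu_t-f=V^{-1}(\Phi^*e-\sigma_\epsilon^2f),\qquad\sigma_t(x)=\sigma_\epsilon\|V^{-1/2}k_t(x,\cdot)\|.$$

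On the event above, Cauchy–Schwarz gives

$$|\mu_t(x)-f(x)|\le\big(B_f+\sqrt{\Psi(K)}\big)\sigma_t(x)\le\sqrt{\beta_t}\,\sigma_t(x).$$

As $x_t$ maximizes the index, its regret is at most $2\sqrt{\beta_t}\,\sigma_t(x_t)$.

A posterior variance is the least mean squared error of a linear predictor, so it is monotone in the kernel. Thus $\sigma_t\le\bar\sigma_t$, the posterior standard deviation under $\bar k$. For this fixed kernel, factoring the determinant round by round gives $\sum_{t\le T}\log(1+\bar\sigma_t^2(x_t)/\sigma_\epsilon^2)\le2\bar\gamma_T$. By concavity of the logarithm,

$$\sum_{t\le T}\bar\sigma_t^2(x_t)\le\frac{2M\bar\gamma_T}{\log(1+M/\sigma_\epsilon^2)}.$$

Summing the regrets and applying Cauchy–Schwarz proves the bound. ∎
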